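# A SHORT PROOF OF THE ASYMPTOTIC OPTIMALITY OF ROBBINS-TYPE ESTIMATES IN DISCRETE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P_\theta(X=x)=h(x)\beta(\theta)\theta^x$ with $h(x)>0$ for $x=0,1,2,\dots$, let the loss be quadratic, and let the prior have a finite second moment. Chen proved that Robbins' empirical Bayes estimate of $\theta$ is asymptotically optimal if $h^3(x)\le Ah(x-2)h^2(x+1)$ for $x\ge2$, and that a slightly modified estimate is asymptotically optimal without this inequality. We obtain both theorems by dominated convergence from one exact formula for the excess risk. The proof needs no concentration inequality and no law of large numbers. We also show that the condition on $h$ cannot simply be omitted for the unmodified estimate, and that the same condition suffices for Lin's estimate.

## § 1. Introduction and Summary

We study the estimation of $\theta$, under quadratic loss, in the family

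$$P_\theta(X=x)=h(x)\beta(\theta)\theta^x,\qquad h(x)>0,\quad x=0,1,2,\dots,\tag{1}$$

where $\theta$ ranges over the set $\Theta=\{\theta>0:\sum_x h(x)\theta^x<\infty\}$, assumed nonempty. The Poisson and negative binomial laws are of this form. All that is known of the prior $G$ is that it lies in

$$\mathscr F=\Big\{G:\int_\Theta\theta^2\,dG(\theta)<\infty\Big\}.\tag{2}$$

The marginal probabilities $f_G(x)=\int_\Theta h(x)\beta(\theta)\theta^x\,dG(\theta)$ are positive. Put $W(x)=h(x)/h(x+1)$. Since $\theta P_\theta(X=x)=W(x)P_\theta(X=x+1)$, the Bayes estimate is

$$\delta_G(x)=E(\theta\mid X=x)=W(x)\frac{f_G(x+1)}{f_G(x)}.\tag{3}$$

The past observations $X_1,X_2,\dots$ are independent with law $f_G$, and are independent of the present pair $(X,\theta)$. An empirical Bayes (EB) estimate $e_n=e_n(X_1,\dots,X_n,X)$ has risk $R_G(e_n)=E(e_n-\theta)^2$. It is *asymptotically optimal* (a.o.) under $\mathscr F$ if $R_G(e_n)$ tends to the Bayes risk $R_G=E(\delta_G(X)-\theta)^2$ for every $G\in\mathscr F$.

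In terms of the counts

$$Y_n=\#\{i\le n:X_i=X\},\qquad Z_n=\#\{i\le n:X_i=X+1\},$$

the estimate of Robbins [1] and its modification by Chen [2] are

$$\delta_n=W(X)\frac{Z_n}{Y_n+1},\qquad \tilde\delta_n=\delta_n\,I(Z_n\ge2),\tag{4}$$

where $I$ denotes an indicator. These are the estimates (9) and (11) of [2].

We recall the earlier work. As reported in [2], Johns showed in his dissertation [3], which we have not seen, that $\delta_n$ is a.o. under $\mathscr F$ in the Poisson case. Lin [4] studied a variant with a truncated denominator. For the Poisson family, rates of convergence of $\delta_n$ have been found by Brown, Greenshtein and Ritov [5] and by Polyanskiy and Wu [6] for light-tailed priors, and its worst-case behaviour over moment classes by Shen and Wu [7]. For the general family (1) and the whole class (2), the results are the following two theorems of Chen [2].

**Theorem 1.** *In the family* (1), *suppose that for some constant $A$*

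$$h^3(x)\le A\,h(x-2)\,h^2(x+1),\qquad x=2,3,\dots.\tag{5}$$

*Then $\delta_n$ is a.o. under $\mathscr F$.*

**Theorem 2.** *In every family* (1), *$\tilde\delta_n$ is a.o. under $\mathscr F$.*

Chen's proof, the only one in this generality known to us, has two separate parts. The first builds a majorant for the conditional risk from a multinomial inequality and checks its integrability term by term. The second finds the limit of the conditional risk, using Hoeffding's inequality, two-sided bounds on a typical event, and a crude bound on the exceptional event.

Here one identity replaces both parts:

$$R_G(\tilde\delta_n)-R_G=E\big[\delta_G^2(X)\,\varphi(Y_n,Z_n)\big].$$

The function $\varphi$ is explicit and bounded, does not depend on $n$, $h$ or $G$, and tends to zero when both arguments tend to infinity. We therefore never have to show that the observed frequencies are near their expectations. It is enough that every value occurs infinitely often. This gives Theorem 2, and Theorem 1 is a corollary of it.

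Some ingredients are not new. Shifting the indices of a multinomial sum is the device of Lemma 1 of [2], where it yields an upper bound for a second moment. For the mean of a ratio of counts the device is classical, and it is familiar from the theory of false discovery rates [8]. The short bound for $EW^2(X)$ below is also Chen's. What we add is that the shift, kept as an equality and applied to both moments, makes the rest of the argument unnecessary.

Section 2 contains the complete proof and uses no result from the papers cited. Section 3 gives two supplements.

## § 2. Proof of the Theorems

Fix $G\in\mathscr F$ and write $\delta_G$ for $\delta_G(X)$. By independence, $\delta_G=E(\theta\mid X_1,\dots,X_n,X)$. Conditional expectation is an orthogonal projection in $L^2$, so for every EB estimate $e_n$

$$E\delta_G^2\le E\theta^2<\infty,\qquad R_G(e_n)-R_G=E(e_n-\delta_G)^2.\tag{6}$$

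For integers $a,b\ge0$ define

$$\varphi(a,b)=\frac{a}{a-1}\cdot\frac{b+2}{b+1}\,I(a\ge2)\;-\;2\,I(a\ge1,\ b\ge1)\;+\;1,\tag{7}$$

the first term being read as zero for $a\le1$.

**Lemma 1.** *For every $n\ge 1$,*

$$E(\tilde\delta_n-\delta_G)^2=E\big[\delta_G^2\,\varphi(Y_n,Z_n)\big].\tag{8}$$

*Proof.* Fix $x$, and put $p=f_G(x)$, $q=f_G(x+1)$. Given $X=x$, the pair $(Y_n,Z_n)$ has probabilities

$$\pi(a,b)=\frac{n!}{a!\,b!\,(n-a-b)!}\,p^aq^b(1-p-q)^{n-a-b},\qquad a,b\ge0,\quad a+b\le n.$$

All sums below are over this range. Since $\delta_G(x)=W(x)q/p$, we have

$$W(x)\frac{b}{a+1}\,\pi(a,b)=\delta_G(x)\,\pi(a+1,b-1),\qquad b\ge1.\tag{9}$$

Apply (9) once for the first moment, and twice, at $(a,b)$ and at $(a+1,b-1)$, for the second:

$$E(\tilde\delta_n\mid X=x)=\delta_G(x)\sum_{b\ge2}\pi(a+1,b-1)=\delta_G(x)\sum_{a\ge1,\,b\ge1}\pi(a,b),$$

$$E(\tilde\delta_n^2\mid X=x)=\delta_G^2(x)\sum_{b\ge2}\frac{a+2}{a+1}\cdot\frac{b}{b-1}\,\pi(a+2,b-2)=\delta_G^2(x)\sum_{a\ge2}\frac{a}{a-1}\cdot\frac{b+2}{b+1}\,\pi(a,b).$$

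Expanding $(\tilde\delta_n-\delta_G)^2$ and averaging over $x$ gives (8). ∎

*Proof of Theorem 2.* By (7), $|\varphi|\le5$, and $\varphi(a,b)\to1-2+1=0$ as $a,b\to\infty$. Every nonnegative integer has positive probability under $f_G$, so almost surely each occurs infinitely often among $X_1,X_2,\dots$. Thus $Y_n,Z_n\to\infty$ almost surely. By dominated convergence, with majorant $5\delta_G^2$, the right side of (8) tends to zero. By (6), $\tilde\delta_n$ is a.o. ∎

*Proof of Theorem 1.* Condition (5) says that

$$W^2(x)\,P_\theta(X=x)\le A\theta^2\,P_\theta(X=x-2),\qquad x\ge2.$$

Summing over $x$ and integrating over $\theta$ gives $EW^2(X)\le W^2(0)+W^2(1)+A\,E\theta^2<\infty$. By (4),

$$0\le\delta_n-\tilde\delta_n\le W(X)\,I(Z_n=1).$$

Since $Z_n\to\infty$ almost surely, dominated convergence shows that $\delta_n-\tilde\delta_n\to0$ in $L^2$. We have just proved that $\tilde\delta_n\to\delta_G$ in $L^2$. Hence $\delta_n\to\delta_G$ in $L^2$, and $\delta_n$ is a.o. by (6). ∎

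## § 3. Further Results

**1. The case in which (5) fails.**

Chen [2, § 1] asked whether $\delta_n$ is a.o. under $\mathscr F$, and Theorem 1 answers this under (5). With no condition on $h$ beyond positivity, the answer is negative.

**Theorem 3.** *Let $h(x)=1$ for even $x$ and $h(x)=1/x!$ for odd $x$. Then every prior $G$ on $\Theta$ belongs to $\mathscr F$, and $R_G(\delta_n)=\infty$ for every such $G$ and every $n\ge1$.*

*Proof.* Here $\Theta=(0,1)$, which gives the first assertion. Choose $\varepsilon>0$ such that $c=\int_{[\varepsilon,1)}\beta(\theta)\,dG(\theta)>0$. Then $f_G(x)\ge c\,h(x)\varepsilon^x$ for all $x$.

Let $x\ge2$ be even. On the event that $X=x$, $X_1=x+1$ and $X_i=0$ for $2\le i\le n$, we have $\delta_n=W(x)=(x+1)!$. Therefore

$$E\delta_n^2\ge[(x+1)!]^2f_G(x)f_G(x+1)f_G(0)^{n-1}\ge c^2f_G(0)^{n-1}\,(x+1)!\,\varepsilon^{2x+1}.$$

Letting $x\to\infty$ through even values gives $E\delta_n^2=\infty$. As $\theta$ is bounded, $R_G(\delta_n)=\infty$. ∎

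**2. Lin's estimate.**

For constants $\varepsilon_n$ with $\varepsilon_n\ge1/n$ and $\varepsilon_n\to0$, put

$$d_n=W(X)\frac{Z_n}{\max(Y_n,\,n\varepsilon_n)}.$$

Lin [4] took $\varepsilon_n$ of order $n^{-1/3}$. For $\varepsilon_n=n^{-1/3}$, Chen [2, Theorem 4] showed by a separate argument that $d_n$ is a.o. under $\mathscr F$ if, for some constant $B$,

$$h^2(x)\le B\,h(x-1)\,h(x+1),\qquad x=1,2,\dots.\tag{10}$$

This result also follows from Theorem 1.

**Theorem 4.** *In the family* (1), *condition* (10) *implies* (5), *and* (5) *implies that $d_n$ is a.o. under $\mathscr F$.*

*Proof.* Condition (10) reads $W(x)\le BW(x-1)$. For $x\ge2$ it gives

$$W^2(x)\le B^3\,W(x-1)W(x-2)=B^3\,\frac{h(x-2)}{h(x)},$$

which is (5) with $A=B^3$.

Now assume (5). Write $d_n=\lambda_n\delta_n$, where $\lambda_n=(Y_n+1)/\max(Y_n,n\varepsilon_n)$. Since $n\varepsilon_n\ge1$, we have $0<\lambda_n\le2$, and so

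$$|d_n-\delta_G|\le2\,|\delta_n-\delta_G|+|\lambda_n-1|\,\delta_G.$$

The first term tends to zero in $L^2$ by Theorem 1 and (6). By the strong law of large numbers, $Y_n/n\to f_G(X)>0$ almost surely, so $\lambda_n\to1$ almost surely. The second term therefore tends to zero in $L^2$ by dominated convergence. By (6), $d_n$ is a.o. ∎

## References

[1] Robbins, H., An empirical Bayes approach to statistics, *Proc. Third Berkeley Symp. Math. Statist. Prob.*, **1** (1956), 157–163.

[2] Chen Xiru, Asymptotically optimal empirical Bayes estimation for parameter of one-dimensional discrete exponential families, *Chin. Ann. of Math.*, **4B** (1) (1983).

[3] Johns, M. V., Jr., *Contributions to the theory of non-parametric empirical Bayes procedures in statistics*, Dissertation, Columbia University, 1956.

[4] Lin, P. E., Rates of convergence in empirical Bayes estimation problems: discrete case, *Ann. Inst. Statist. Math.*, **24** (1972), 319–325.

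[5] Brown, L. D., Greenshtein, E. and Ritov, Y., The Poisson compound decision problem revisited, *J. Amer. Statist. Assoc.*, **108** (2013), 741–749; arXiv:1006.4582.

[6] Polyanskiy, Y. and Wu, Y., Sharp regret bounds for empirical Bayes and compound decision problems, arXiv:2109.03943 (2021).

[7] Shen, Y. and Wu, Y., Empirical Bayes estimation: When does $g$-modeling beat $f$-modeling in theory (and in practice)?, arXiv:2211.12692 (2022).

[8] Storey, J. D., Taylor, J. E. and Siegmund, D., Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach, *J. Roy. Statist. Soc. B*, **66** (2004), 187–205.
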